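\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{tion}{Notation}

\allowdisplaybreaks
\journal{}

\begin{document}

\begin{frontmatter}

\title{A short proof of synchronization criteria for coupled reaction-diffusion neural networks with bounded delays via aperiodically intermittent pinning control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, a short self-contained proof is given for the exponential synchronization criterion of Liu, Chen and Zhou, with the same hypotheses, constants and rate. The criterion concerns global solutions of reaction-diffusion neural networks on a box, with Dirichlet boundary conditions, Lipschitz activations, irreducible hybrid coupling and a bounded time-varying delay. One node is pinned intermittently, with control widths bounded below and cycle lengths bounded above. On each sine mode the hybrid coupling is an ordinary state coupling, so one matrix inequality handles all diffusion and coupling terms. Weighting the Lyapunov function by an exponential of the accumulated rest time then removes the switching, and an elementary maximum principle finishes the proof. No induction over the switching intervals is needed, and no Halanay-type inequality is quoted. The same principle proves the adaptive theorem of these authors, in which the delay bound is less than the infimum of the control widths.
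\end{abstract}

\end{frontmatter}

\section{Introduction}
Neural networks whose states vary in space as well as in time are modelled by reaction-diffusion equations. When several such networks are coupled, a basic question is whether feedback at a few nodes can drive all of them to a prescribed trajectory. For ordinary differential equations, \cite{CLL07} showed that one pinned node can suffice. For reaction-diffusion networks, \cite{WW14} introduced hybrid coupling, which acts through the states and their Laplacians, and \cite{WWHR16} studied pinning control.

Intermittent feedback is harder to analyze in the presence of delay, because the delayed state may lie several switching intervals in the past. Delay inequalities for this situation were obtained in \cite{HYJT10,CHHL11} for periodic control and in \cite{LC15} for aperiodic control. Among later works, \cite{WLS21} used average control ratios; \cite{LCJ21} used a piecewise auxiliary function and a piecewise analysis; \cite{LL26} treated sign-changing coefficients by iterating an integral inequality; and \cite{Y26} considered fractional systems.

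Liu, Chen and Zhou \cite{LCZ16} combined hybrid coupling with aperiodically intermittent pinning. Their main result, \cite[Theorem 1]{LCZ16}, is an explicit criterion for exponential synchronization in which the delay bound may exceed the control width. Their proof splits the derivative of a Lyapunov function into six terms and quotes three lemmas: a Poincar\'e inequality, a matrix lemma from \cite{CLL07}, and the switched delay inequality of \cite{LC15}. The last one carries the main difficulty. Its customary proof, recalled here from memory of \cite{HYJT10,CHHL11,LC15}, uses one first-crossing argument on a control span and another on a rest span, followed by an induction over all spans.

We will show that \emph{the switching can be removed by one change of unknown}. Let $V$ be the Lyapunov function, $R(t)$ the total rest time up to $t$, and $\lambda,\beta$ the constants of the criterion. Then $W(t)=\exp\{\lambda t-\beta R(t)\}V(t)$ satisfies
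\[
\dot W(t)\le K\,[W(t-\tau(t))-W(t)]
\]
with the same constant $K\ge0$ on control spans and rest spans. Such a function cannot exceed its initial maximum, and this proves the theorem. The estimate of $\dot V$ is also shortened: in sine modes, diffusion and both couplings are treated in one line, for control and rest spans together. Beyond calculus and linear algebra, we use only Parseval's identity and the positivity of the Perron vector that appears in the statement.

The tools themselves are classical. The Lyapunov function and the estimate of the activation terms are those of \cite{LCZ16}, and mode expansions for reaction-diffusion systems go back to \cite{T52}. The rate $\lambda$ is Halanay's \cite{H66}, and our maximum principle is the borderline case of his inequality. Nonconstant exponential rates underlie the generalized characteristic inequality of \cite{GH16}. The total time spent in unstable modes is a standard quantity for switched systems \cite{ZHYM01}, and $\exp\{\beta R(t)\}$ is the factor that the inductive proofs accumulate span by span. The simplification comes from putting this factor into the unknown at the start, where its monotonicity controls the delayed term.

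Section \ref{pre} fixes the setting and proves two short lemmas. Section \ref{main} states the static and adaptive theorems. Section \ref{nu} revisits the constants of an example, and Section \ref{conclude} concludes. The theorems are proved in Appendices A and B.

\section{Preliminaries}\label{pre}
Let $\Omega=\{x\in\mathbb R^m:|x_r|<l_r,\ r=1,\dots,m\}$. A single neural network has a state $w(t,x)\in\mathbb R^n$ which vanishes on $\partial\Omega$ and obeys
\begin{align}\label{single}
\partial_tw=f[w]:=\sum_{r=1}^mD_r\partial_{x_r}^2w-Cw+Ag(w)+Bh(w(t-\tau(t),x))+\eta .
\end{align}
Here $D_r=\mathrm{diag}(D_{1r},\dots,D_{nr})$ has nonnegative constant entries, $C$ is positive diagonal, $A,B\in\mathbb R^{n\times n}$, $\eta\in\mathbb R^n$, and $0\le\tau(t)\le\tau$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm of vector-valued functions.

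\begin{asu}\label{lip}
For some $g^\star,h^\star>0$ and all $u,v\in L^2(\Omega;\mathbb R^n)$,
\[
\|g(u)-g(v)\|\le g^\star\|u-v\|,\qquad \|h(u)-h(v)\|\le h^\star\|u-v\|.
\]
\end{asu}

Throughout, the coupling matrix $\Xi=(\xi_{jk})\in\mathbb R^{N\times N}$ is irreducible, with nonnegative off-diagonal entries and zero row sums. It need not be symmetric. By the Perron--Frobenius theorem, an irreducible stochastic matrix has a positive left fixed vector, unique up to scale. Applied to $I+\epsilon\Xi$ with small $\epsilon>0$, this gives $p=(p^1,\dots,p^N)^T$ with $p^T\Xi=0$, all $p^j>0$ and $\max_jp^j=1$. For a pinning gain $\sigma>0$, put
\begin{gather*}
P=\mathrm{diag}(p^1,\dots,p^N),\qquad \tilde\Xi=\Xi-\mathrm{diag}(\sigma,0,\dots,0),\\
\mu=-\lambda_{\max}\big((P\tilde\Xi+\tilde\Xi^TP)/2\big).
\end{gather*}
The next fact is known \cite{CLL07}. We prove it by the usual Dirichlet form identity.

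\begin{lem}\label{mat}
We have $\mu>0$, and for all $y\in\mathbb R^N$,
\[
y^TP\Xi y\le0,\qquad y^TP\tilde\Xi y\le-\mu\,y^TPy.
\]
\end{lem}
\begin{proof}
The rows and columns of $P\Xi$ sum to zero, so
\[
y^TP\Xi y=-\frac12\sum_{j\ne k}p^j\xi_{jk}(y_j-y_k)^2\le0.
\]
By irreducibility, equality forces $y_1=\dots=y_N$. Hence $y^TP\tilde\Xi y=y^TP\Xi y-\sigma p^1y_1^2<0$ for $y\ne0$, that is, $\mu>0$. Since all $p^j\le1$, we get $y^TP\tilde\Xi y\le-\mu y^Ty\le-\mu y^TPy$.
\end{proof}

The feedback acts on the control spans $[t_i,s_i]$ and is off on the rest spans $(s_i,t_{i+1})$, where $0=t_0<s_0<t_1<s_1<\cdots$.

\begin{asu}\label{time}
The numbers $\theta=\inf_i(s_i-t_i)$ and $\omega=\sup_i(t_{i+1}-t_i)$ satisfy $0<\theta<\omega<\infty$.
\end{asu}

Fix any $\rho^\star\in(0,1)$ such that $t_{i+1}-s_i\le\rho^\star(t_{i+1}-t_i)$ for all $i$. The value $1-\theta/\omega$ used in \cite{LCZ16} is admissible, and so is the supremum of the rest proportions. Let $\chi(t)$ equal $1$ on control spans and $0$ on rest spans. The accumulated rest time is
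\[
R(t)=\int_0^t(1-\chi(s))\,ds\quad(t\ge0),\qquad R(t)=0\quad(t<0).
\]
It is nondecreasing, and
\begin{align}\label{rest}
R(t)\le\rho^\star t,\qquad t\ge0.
\end{align}
Indeed, (\ref{rest}) holds at every $t_i$ by summation, and $R$ is convex on $[t_i,t_{i+1}]$.

Differential inequalities are understood to hold outside a locally finite set of times.

\begin{lem}\label{mp}
Let $W$ be continuous on $[s-\tau,\infty)$ and let $K$ be a constant. If
\[
\dot W(t)\le \kappa(t)\,[W(t-\tau(t))-W(t)],\qquad 0\le \kappa(t)\le K,
\]
for $t>s$, then $W(t)\le\max_{[s-\tau,s]}W$ for all $t\ge s$.
\end{lem}
\begin{proof}
Fix $T>s$ and let $M=\max_{[s-\tau,T]}W$. Then $\dot W\le K(M-W)$ on $(s,T)$, so the nonnegative function $(M-W(t))\exp\{Kt\}$ is nondecreasing on $[s,T]$. If it vanishes anywhere on $[s,T]$, it vanishes at $s$. Thus $M$ is attained in $[s-\tau,s]$.
\end{proof}

\begin{tion}
The inner coupling matrices are $\Gamma^q=\mathrm{diag}(\gamma_1^q,\dots,\gamma_n^q)$, where the superscript $q=1,2$ is a label. The spatial Laplacian is $\Delta$, and $I$ is an identity matrix.
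\end{tion}

\section{Main results}\label{main}
\subsection{Network model}
Let the target $z(t,x)$ solve (\ref{single}). The network of \cite{LCZ16} is
\begin{align}\label{net}
\partial_tw^j=f[w^j]+\sum_{k=1}^N\xi_{jk}(\Gamma^1-\Gamma^2\Delta)w^k+u^j,\qquad j=1,\dots,N,
\end{align}
with zero boundary values, where
\[
u^1=\chi(t)\,\sigma(\Gamma^1-\Gamma^2\Delta)(z-w^1),\qquad u^2=\dots=u^N=0.
\]
Put $e^j=w^j-z$ and $e=(e^1,\dots,e^N)$. Since the rows of $\Xi$ sum to zero,
\begin{align}\label{err}
\partial_te^j=\sum_{r=1}^mD_r\partial_{x_r}^2e^j+\sum_{k=1}^NQ_{jk}(t)(\Gamma^1-\Gamma^2\Delta)e^k+F^j,
\end{align}
where $Q(t)=\tilde\Xi$ on control spans, $Q(t)=\Xi$ on rest spans, and
\[
F^j=-Ce^j+A[g(w^j)-g(z)]+B[h(w^j)-h(z)](t-\tau(t),\cdot).
\]

\begin{rem}
As in \cite{LCZ16}, the theorems concern given global solutions, regular enough to be differentiated in time and integrated by parts. Precisely, $e:[-\tau,\infty)\to L^2$ is continuous, and for $t>0$ outside a locally finite set it is differentiable, lies in $H^2\cap H_0^1$ and satisfies (\ref{err}). The proofs also apply to weak solutions with $e\in L^2_{\rm loc}(H_0^1)$ and $\partial_te\in L^2_{\rm loc}(H^{-1})$. The Lyapunov function is then locally absolutely continuous, and the inequalities hold almost everywhere.
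\end{rem}

\subsection{Complete synchronization with a static coupling strength}
The following is \cite[Theorem 1]{LCZ16}, with the implied constant made explicit.

\begin{thm}\label{thm1}
Consider (\ref{net}) under Assumptions \ref{lip} and \ref{time}, with $\Gamma^1,\Gamma^2$ positive definite. For $\varepsilon_1,\varepsilon_2>0$, set
\begin{align*}
&d=\min_k\sum_{r=1}^m\frac{D_{kr}}{l_r^2},\\
&\alpha_1=2\lambda_{\max}\big(-C+\varepsilon_1^{-1}AA^T+\varepsilon_1{g^\star}^2I+\varepsilon_2^{-1}BB^T\big),\qquad \alpha_2=2\varepsilon_2{h^\star}^2,\\
&\alpha_3=-2\mu\min_k\gamma_k^1,\qquad \alpha_4=-2\mu\min_k\gamma_k^2\sum_{r=1}^m\frac1{l_r^2},\\
&\beta_1=2d-\alpha_1-\alpha_3-\alpha_4,\qquad\beta_3=\alpha_1-2d,\qquad\beta=\beta_1+\beta_3=-\alpha_3-\alpha_4.
\end{align*}
Then $\alpha_3,\alpha_4<0<\beta$. If $\beta_1>\alpha_2$, the equation
\begin{align}\label{char}
\lambda-\beta_1+\alpha_2\exp\{\lambda\tau\}=0
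\end{align}
has exactly one positive root $\lambda$, and for all $t\ge0$,
\begin{align}\label{bound}
\|e(t,\cdot)\|^2\le\frac{\exp\{-\lambda t+\beta R(t)\}}{\min_jp^j}\max_{-\tau\le s\le0}\|e(s,\cdot)\|^2.
\end{align}
If moreover $\delta=\lambda-\beta\rho^\star>0$, the network synchronizes exponentially, with $\|e(t,\cdot)\|=O(\exp\{-\delta t/2\})$.
\end{thm}
Appendix A contains the proof.

\begin{rem}
Step 2 of that proof uses only the scalar inequality (\ref{energy}). Together with Lemma \ref{mp} and (\ref{rest}), it therefore proves the whole switched inequality of \cite{LC15}, as quoted in \cite[Lemma 3]{LCZ16}. The number of switches between $t-\tau(t)$ and $t$ plays no role, because only $R(t-\tau(t))\le R(t)$ is needed.
\end{rem}

\begin{rem}\label{smaller}
Inequality (\ref{energy}) remains true if $\beta$ is decreased with $\beta_3$ fixed. Hence, if $\lambda'>0$ and $b=\lambda'+\beta_3+\alpha_2\exp\{\lambda'\tau\}$ lies in $[0,\beta]$, Step 2 gives (\ref{bound}) with $(\lambda',b)$ in place of $(\lambda,\beta)$.
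\end{rem}

The proof is unchanged when only one kind of coupling is present.

\begin{col}
Let one of $\Gamma^1,\Gamma^2$ be zero and the other positive definite, and keep the remaining hypotheses of Theorem \ref{thm1}. Then its conclusions hold, except that the corresponding constant $\alpha_3$ or $\alpha_4$ is zero.
\end{col}

\subsection{Complete synchronization with an adaptive coupling strength}
In the adaptive network of \cite{LCZ16}, the coupling and the feedback are multiplied by a gain $\Psi(t)$ on control spans. The error thus obeys (\ref{err}) with $Q(t)=\Psi(t)\tilde\Xi$ on control spans and $Q(t)=\Xi$ on rest spans. In integrated form, the adaptive rule is
\begin{align}\label{gain}
\Psi(t)=\chi(t)G(t),\qquad G(t)=\psi\int_0^t\chi(s)\max_{s-\tau\le\varsigma\le s}\|e(\varsigma,\cdot)\|^2\,ds,\qquad\psi>0.
\end{align}
The next statement is \cite[Theorem 2]{LCZ16}. We list explicitly Assumption \ref{time} and the condition $\tau<\theta$, which appear there in the preceding text rather than in the statement.

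\begin{thm}\label{thm2}
Let Assumptions \ref{lip} and \ref{time} hold, let $\Gamma^1,\Gamma^2$ be positive definite, and let $\tau<\theta$. Under the rule (\ref{gain}), the adaptive network satisfies $\|e(t,\cdot)\|\to0$ as $t\to\infty$.
\end{thm}
Appendix B contains the proof. It needs only that $\Gamma^1,\Gamma^2$ have nonnegative entries and $\beta>0$, which gives the following.

\begin{col}
Theorem \ref{thm2} remains true if one of $\Gamma^1,\Gamma^2$ is zero and the other is positive definite.
\end{col}

\section{Numerical example}\label{nu}
We illustrate Remark \ref{smaller} with the constants reported in \cite[Section 4.1]{LCZ16}; no new simulation is involved. For a four-node network with coupling strength $250$, they are
\[
\beta_3=46.5481,\quad\alpha_2=1,\quad\tau=1.3,\quad\rho^\star=0.02,\quad\beta=159.55.
\]
Theorem \ref{thm1} gives $\lambda\approx3.61$ and $\delta\approx0.42$. The choice $\lambda'=2.8$ gives $b\approx87.44<\beta$ and the larger exponent $\lambda'-b\rho^\star\approx1.05$. Since $\beta$ is proportional to the coupling strength, this exponent is valid for every strength of at least $138$.

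\section{Conclusion}\label{conclude}
The static criterion of \cite{LCZ16} follows from one estimate on sine modes and one change of unknown. The latter absorbs the control schedule and leaves an inequality without switching, to which an elementary maximum principle applies. When the delay bound is below the infimum of the control widths, two other weights in the same principle give the adaptive theorem.

\section*{Appendix A: Proof of Theorem \ref{thm1}}
\begin{proof}
Lemma \ref{mat} gives the signs of $\alpha_3,\alpha_4,\beta$. The left side of (\ref{char}) is negative at $0$ and increases strictly to infinity, so it has exactly one positive root. Let
\[
V(t)=\sum_{j=1}^Np^j\|e^j(t,\cdot)\|^2,\qquad\text{so that}\qquad\dot V=2\sum_{j=1}^Np^j\langle e^j,\partial_te^j\rangle.
\]

\emph{Step 1: the estimate of $\dot V$.} The functions
\[
\varphi_\nu(x)=\prod_{r=1}^ml_r^{-1/2}\sin\big(\nu_r(x_r+l_r)\big),\qquad\nu_r\in\frac{\pi}{2l_r}\{1,2,\dots\},
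\]
form an orthonormal basis of $L^2(\Omega)$. For a function vanishing on $\partial\Omega$, the operator $\partial_{x_r}^2$ multiplies the $\nu$th coefficient by $-\nu_r^2$. For a neuron $k$ and a mode $\nu$, let $y=(\langle e_k^j,\varphi_\nu\rangle)_{j=1}^N\in\mathbb R^N$. The corresponding coefficient vector of the two sums in (\ref{err}) is $Hy$, where
\[
H=-\Big(\sum_rD_{kr}\nu_r^2\Big)I+\Big(\gamma_k^1+\gamma_k^2\sum_r\nu_r^2\Big)Q(t).
\]
Lemma \ref{mat} says that $y^TPQ(t)y\le-\mu\chi(t)\,y^TPy$. Since $\nu_r\ge1/l_r$, we get
\begin{align}\label{mode}
2y^TPHy\le-(2d+\beta\chi(t))\,y^TPy.
\end{align}

For $F^j$, apply $\langle u,v\rangle\le\varepsilon^{-1}\|u\|^2+\varepsilon\|v\|^2$ with $(u,\varepsilon)=(A^Te^j,\varepsilon_1)$ and $(B^Te^j,\varepsilon_2)$. By Assumption \ref{lip},
\begin{align}\label{react}
2\langle e^j,F^j\rangle\le\alpha_1\|e^j(t,\cdot)\|^2+\alpha_2\|e^j(t-\tau(t),\cdot)\|^2.
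\end{align}
Sum (\ref{mode}) over $k$ and $\nu$ by Parseval's identity, noting that $\sum_{k,\nu}y^TPy=V$, and add (\ref{react}) with the weights $p^j$. The result is
\begin{align}\label{energy}
\dot V(t)\le(\beta_3-\beta\chi(t))V(t)+\alpha_2V(t-\tau(t)).
\end{align}

\emph{Step 2: removal of the switching.} Put $\Phi(t)=\lambda t-\beta R(t)$, $W=\exp\{\Phi\}V$ and $K=\alpha_2\exp\{\lambda\tau\}$. Since $\dot R=1-\chi$, equation (\ref{char}) gives
\[
\dot\Phi+\beta_3-\beta\chi=\lambda-\beta_1=-K.
\]
Since $R$ is nondecreasing, $\Phi(t)-\Phi(t-\tau(t))\le\lambda\tau$. Hence (\ref{energy}) yields
\[
\dot W(t)\le K\,[W(t-\tau(t))-W(t)],\qquad t>0.
\]
By Lemma \ref{mp}, $W(t)\le\max_{[-\tau,0]}W\le\max_{[-\tau,0]}V$. This proves (\ref{bound}), because $(\min_jp^j)\|e\|^2\le V\le\|e\|^2$. Finally, $\Phi(t)\ge\delta t$ by (\ref{rest}).
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm2}}
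\begin{proof}
Keep $V,\alpha_2,\beta_3,\beta$ as above, with any $\varepsilon_1,\varepsilon_2>0$, and let $L=|\beta_3|+\alpha_2$. Now $y^TPQ(t)y\le-\mu\Psi(t)\,y^TPy$, so Step 1 gives (\ref{energy}) with $\Psi$ in place of $\chi$.

Let $s\ge0$, and let $\Phi$ be continuous and piecewise linear on $[s-\tau,\infty)$ with bounded slopes. Then $\kappa(t)=\alpha_2\exp\{\Phi(t)-\Phi(t-\tau(t))\}$ is bounded. As in Step 2, the function $W=\exp\{\Phi\}V$ satisfies the hypothesis of Lemma \ref{mp} provided that
\begin{align}\label{weight}
\dot\Phi(t)+\beta_3-\beta\Psi(t)+\kappa(t)\le0,\qquad t>s.
\end{align}
This is a characteristic inequality of the kind used in \cite{GH16}. The function $G$ is nondecreasing, and we distinguish two cases according to its size, as is usual for adaptive gains (see, e.g., \cite{LM20}).

\emph{Case 1: $G$ is bounded.} The weight $\Phi(t)=-Lt$ satisfies (\ref{weight}) for every $s\ge0$. Therefore
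\[
V(t)\le\exp\{L(t-s+\tau)\}\max_{s-\tau\le\varsigma\le s}\|e(\varsigma,\cdot)\|^2,\qquad t\ge s.
\]
For $t\in[t_{i+1},t_{i+2}]$, integration over $s\in[t_i,s_i]$ gives
\[
\psi\theta V(t)\le\exp\{L(2\omega+\tau)\}\,[G(s_i)-G(t_i)].
\]
The right side tends to zero as $i\to\infty$, because $G$ converges.

\emph{Case 2: $G(t)\to\infty$.} Let $\Lambda=(1+L\omega)/(\theta-\tau)$. Take $\Phi(0)=0$, with slope $\Lambda$ on each $[t_i,s_i-\tau]$ and slope $-L$ on each $[s_i-\tau,t_{i+1}]$. Then $\Phi(t_{i+1})-\Phi(t_i)\ge1$ and $\Phi$ is concave on $[t_i,t_{i+1}]$, so $\Phi(t)\to\infty$.

If $t$ is in a rest span, $\Phi$ decreases on $[t-\tau,t]$, so the left side of (\ref{weight}) is at most $-L+\beta_3+\alpha_2\le0$. If $t\ge\tau$ is in a control span, it is at most $\Lambda+\beta_3-\beta G(t)+\alpha_2\exp\{\Lambda\tau\}$, which is negative for large $t$. Thus (\ref{weight}) holds for some $s\ge\tau$, and Lemma \ref{mp} gives $V(t)=O(\exp\{-\Phi(t)\})$.

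In both cases $V(t)\to0$, and hence $\|e(t,\cdot)\|\to0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CLL07} T. Chen, X. Liu, W. Lu, Pinning complex networks by a single controller, IEEE Trans. Circuits Syst. I 54 (2007) 1317--1326.

\bibitem{WW14} J.-L. Wang, H.-N. Wu, Synchronization and adaptive control of an array of linearly coupled reaction-diffusion neural networks with hybrid coupling, IEEE Trans. Cybern. 44 (2014) 1350--1361.

\bibitem{WWHR16} J.-L. Wang, H.-N. Wu, T. Huang, S.-Y. Ren, Pinning control strategies for synchronization of linearly coupled neural networks with reaction-diffusion terms, IEEE Trans. Neural Netw. Learn. Syst. 27 (2016) 749--761.

\bibitem{HYJT10} C. Hu, J. Yu, H. Jiang, Z. Teng, Exponential stabilization and synchronization of neural networks with time-varying delays via periodically intermittent control, Nonlinearity 23 (2010) 2369--2391.

\bibitem{CHHL11} S. Cai, J. Hao, Q. He, Z. Liu, Exponential synchronization of complex delayed dynamical networks via pinning periodically intermittent control, Phys. Lett. A 375 (2011) 1965--1971.

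\bibitem{LC15} X. Liu, T. Chen, Synchronization of linearly coupled networks with delays via aperiodically intermittent pinning control, IEEE Trans. Neural Netw. Learn. Syst. 26 (2015).

\bibitem{WLS21} P. Wang, S. Li, H. Su, Aperiodically intermittent stabilization for complex-valued hybrid stochastic delayed systems: An average technique, Commun. Nonlinear Sci. Numer. Simul. (2021).

\bibitem{LCJ21} M. Liu, J. Chen, H. Jiang, Z. Yu, C. Hu, B. Lu, Synchronization of chaotic delayed systems via intermittent control and its adaptive strategy, Nonlinear Anal. Model. Control 26 (2021) 993--1011.

\bibitem{LL26} M. Li, D. Li, Generalized retarded Gronwall-Bellman and Halanay-type inequalities and the stability analysis of Mackey-Glass and mass-spring-damper models, arXiv:2612.31980 (2026).

\bibitem{Y26} J. Yin, A fixed-memory Halanay inequality for fractional pantograph systems under aperiodically intermittent control, arXiv:2612.26337 (2026).

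\bibitem{LCZ16} X. Liu, Z. Chen, L. Zhou, Synchronization of linearly coupled reaction-diffusion neural networks with hybrid coupling and time-varying delays via aperiodically intermittent pinning control, arXiv:1604.03379 (2016).

\bibitem{T52} A. M. Turing, The chemical basis of morphogenesis, Philos. Trans. R. Soc. Lond. B 237 (1952) 37--72.

\bibitem{H66} A. Halanay, Differential Equations: Stability, Oscillations, Time Lags, Academic Press, New York, 1966.

\bibitem{GH16} I. Gy\H{o}ri, L. Horv\'ath, Sharp Gronwall-Bellman type integral inequalities with delay, Electron. J. Qual. Theory Differ. Equ. (2016) 1--25.

\bibitem{ZHYM01} G. Zhai, B. Hu, K. Yasuda, A. N. Michel, Stability analysis of switched systems with stable and unstable subsystems: An average dwell time approach, Int. J. Syst. Sci. 32 (2001) 1055--1061.

\bibitem{LM20} X. Liu, H. Ma, Adaptive finite time stability of delayed systems via aperiodically intermittent control and quantized control, arXiv:2002.08851 (2020).
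\end{thebibliography}

\end{document}
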